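\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\htop}{h_{\mathrm{top}}}

\begin{document}

\title[Exact realization of dynamical systems by RNNs]
{Exact realization of smooth dynamical systems by recurrent neural networks with nearly minimal Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the time series of a dynamical system whose smoothness exceeds its box dimension are generated exactly, for all time, by one finite recurrent neural network with Lipschitz activation. With $N$ neurons, the maximal Lyapunov exponent of the network is $O(1/N)$, and this order is optimal for series of positive entropy. For $C^\infty$ hyperbolic systems the activation can have any finite order of smoothness, though in general it cannot be $C^\infty$. For such systems in a delay coordinate, the least possible exponent is $(\htop+o(1))/N$.
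\end{abstract}

\maketitle

\section{Introduction}

In this paper we construct finite recurrent neural networks (RNNs) which reproduce a dynamical system with no error, and we determine how small their maximal Lyapunov exponent can be.
Our starting point is a theorem of Nakayama and Yoneda \cite{NY}. They consider a recurrent time series of a map with Lipschitz constant $e^\lambda$ in an $L$-dimensional delay coordinate. From a dictionary of discretized past patterns they build an RNN with at most $K^L$ neurons and error $O((t+1)e^{\lambda t}/K)$ at time $t$. Their aim is to minimize the maximal Lyapunov exponent of the reconstruction. This exponent can exceed that of the original system, and for a smooth embedding it is never smaller (see Dechert-Gen\c{c}ay \cite{DG} and Berry-Das \cite[Theorem 3]{BD}). We shall see that a single network suffices for all $K$ and $t$, and that the obstruction to a small exponent is the entropy rather than $\lambda$.

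We begin with the class of systems. Let $X$ be a compact subset of a real Hilbert space, of finite or infinite dimension, and let $D$ be its upper box dimension. Let a map $\Phi$ with $\Phi(X)=X$ and a real function $\varphi$ be defined near $X$. The time series of the system are
\[
y_x(t):=\varphi(\Phi^t x)\qquad (x\in X,\ t\in\Z_{\ge0}).
\]
For $s>1$ we put $p=\lceil s\rceil-1$. We call the system $C^s$ if the derivatives of $\Phi$ and $\varphi$ up to order $p$ are bounded and the $p$-th ones are $(s-p)$-H\"older, uniformly on balls of a fixed radius centered in $X$. In the delay coordinate of \cite{NY}, $X\subset\R^L$ is the closure of the set of delay vectors and $\varphi$ is the first coordinate, so that $D\le L$.

The networks are those of \cite{NY}. With an activation function $h:\R\to[-1,1]$ acting on each coordinate of $\R^N$, they are given by
\[
r(t+1)=h(Wr(t)+W^{in}\hat y(t)),\qquad \hat y(t)=W^{out}r(t).
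\]
Thus $r(t+1)=\cR(r(t))$, where $\cR(r):=h(Ar)$ and $A:=W+W^{in}W^{out}$. We say that the network \emph{generates} the system if there is a compact set $Z\subset\R^N$ with $\cR(Z)\subset Z$ such that the outputs $\hat y$ with $r(0)\in Z$ are exactly the series $y_x$, $x\in X$. Its \emph{maximal Lyapunov exponent} $\kappa(Z)$ is the infimum of those $\kappa>0$ for which there is $C$ such that
\begin{equation}\label{growth}
|\cR^t(r)-\cR^t(r')|\le Ce^{\kappa t}|r-r'|\qquad(r\in Z,\ r'\in\R^N,\ t\ge0).
\end{equation}
Our main theorem is the following.

\begin{theorem}\label{main}
Let the system be $C^s$ with $s>\max\{1,D\}$, and let the derivative $\Phi'(x)$ be a compact operator for every $x\in X$. Then there is $C_0$ such that, for every $N\ge C_0$, the system is generated by a network with $N$ neurons and Lipschitz activation for which
\[
\kappa(Z)\le C_0/N.
\]
Moreover, \eqref{growth} holds with $\kappa=C_0/N$ for all $r,r'\in\R^N$.
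\end{theorem}

In particular, suppose that the hidden state is rounded to precision $1/K$ at every step. Summing \eqref{growth} over the steps, we see that the error is at most $Ce^{C_0t/N}/K$, with the same network for all $K$.

Compactness of $\Phi'(x)$ is automatic in finite dimension. The theorem also applies to the two-dimensional Navier-Stokes equations on a torus with a smooth steady force. Their time-one map on the usual $H^1$ phase space is $C^\infty$ with compact derivative, and their global attractor has finite box dimension (see \cite{He,Te}). So the energy, or any real Fourier coefficient, of all solutions on the attractor is generated by one finite RNN. Without smoothness we obtain H\"older activations. This covers all series considered in \cite{NY}, and Proposition \ref{char} characterizes the series that can be generated with H\"older stability.

For hyperbolic systems we can find the exact constant, and the activation becomes differentiable. We call $X\subset\R^L$ \emph{hyperbolic} if $\Phi|_X$ is a homeomorphism and there is a H\"older continuous splitting $\R^L=E^s_x\oplus E^u_x$ with the following properties. The derivative $\Phi'(x)$ maps $E^s_x$ into $E^s_{\Phi x}$ and maps $E^u_x$ bijectively onto $E^u_{\Phi x}$, and for some $C,c>0$,
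\[
\|(\Phi^t)'|_{E^s_x}\|+\|((\Phi^t)'|_{E^u_x})^{-1}\|\le Ce^{-ct}.
\]
Every hyperbolic set of a smooth diffeomorphism of a manifold is of this form: embed the manifold in $\R^L$, compose with the normal projection, and use \cite[Theorem 19.1.6]{KH} for the H\"older continuity. Let $\htop$ be the topological entropy of $\Phi|_X$.

\begin{theorem}\label{hyp}
Let $\Phi$ and $\varphi$ be $C^\infty$ and let $X$ be hyperbolic. Let $d\in\Z_{\ge1}$ and $\epsilon>0$. Then, for every large $N$, the system is generated by a network with $N$ neurons and $C^d$ activation for which
\[
\kappa(Z)\le(\htop+\epsilon)/N.
\]
\end{theorem}

A \emph{window} of length $T$ is a vector of $T$ consecutive values of one of the series. Let $\mathcal N(\epsilon,T)$ be the least number of sets of diameter at most $\epsilon$, in the maximum norm, needed to cover these windows. The entropy of the series is
\[
H:=\lim_{\epsilon\to0}\limsup_{T\to\infty}T^{-1}\log\mathcal N(\epsilon,T).
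\]
We have $H\le\htop$, with equality in a delay coordinate. The next theorem shows that Theorems \ref{main} and \ref{hyp} are sharp.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(i)] Every network with $N$ neurons which generates the system satisfies $\kappa(Z)\ge H/N$.
\item[(ii)] For any $1<s<D$ there is a linear horseshoe of dimension $D$ such that, for generic $\varphi\in C^s$, no finite network with Lipschitz activation generates the system.
\item[(iii)] There is a linear horseshoe in $\R^2$ such that, for generic $\varphi\in C^\infty$, no finite network with $C^\infty$ activation generates the system.
\end{enumerate}
\end{theorem}

Hence, for a $C^\infty$ hyperbolic system in a delay coordinate, the least maximal Lyapunov exponent of an exact network with $N$ neurons is $(\htop+o(1))/N$. This does not contradict \cite{DG,BD}, because $Z$ is not a smooth copy of $X$. The initial hidden state depends discontinuously on $x$, and an error in measuring $x$ still grows at the original rate. The activation depends on the system, but it can be taken arbitrarily close to $\tanh$ if $N$ is doubled (Remark \ref{tanh}). We leave open the case $s=D$, and whether $C^1$ activations suffice without hyperbolicity.

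Earlier results on RNNs give error bounds which grow exponentially in time \cite{NY,GLO}, a topological conjugacy for structurally stable systems \cite{HHD}, or convergence of the output of a fixed network to the value of a function \cite{AHB}. Kolmogorov's superposition theorem \cite{K} is exact, but it provides merely continuous functions and gives no control of \eqref{growth}. For attractors in infinite dimension, the finite-dimensional models of \cite{PRS} rely on log-Lipschitz embeddings. These need not exist, and passing to an extension of the attractor is suggested in \cite{EKZ}.

We borrow several devices. The dictionary comes from \cite{NY}, the storage of symbols in a Cantor set from \cite{SS}, and the packing of many functions into one activation from \cite{MP}. Cutting arguments into blocks of digits is familiar in computer arithmetic \cite{DT}, and the use of compact derivatives goes back to \cite{M}. Theorem \ref{sharp}(i) is the classical entropy bound for Lipschitz maps (see \cite{KH}), while (ii) and (iii) adapt the counting arguments of Vitushkin and of Hilbert (see \cite{V}).

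\section{Proof of main theorem}

The network will hold dictionaries of all resolutions at once, in different digits of the same neurons. Looking up a key moves information to less significant digits, and this loss has to be made up by amplification. We therefore perform each lookup long before its result is needed, so that the amplification can be slow. Smoothness is used to replace one long key by several keys which are short enough for a Lipschitz readout. Windows and states are measured in the maximum norm.

First we remove the restriction to a single activation. By an \emph{additive system} we mean a map $F:\R^n\to\R^n$ and an output $F_0:\R^n\to\R$ such that $F_0$ and each component of $F$ are sums of \emph{terms} $g_\nu(\ell_\nu(z))$. Here $\ell_\nu$ is a linear form and $g_\nu:\R\to\R$ is bounded.

\begin{lem}\label{convert}
For an additive system with $N-1$ terms in all, there are a network with $N$ neurons, a map $E:\R^n\to\R^N$ and a linear map $P:\R^N\to\R^n$ such that
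\[
\cR\circ E=E\circ F,\qquad W^{out}E=F_0,\qquad \cR^{t+2}=E\circ F^t\circ P\circ\cR\quad(t\ge0).
\]
The activation $h$ is even and has compact support. If all $g_\nu$ are $\alpha$-H\"older with $\alpha\le1$, or all are $C^d$, then so are $h$ and $E$.
\end{lem}

\begin{proof}
Let $B>\max_\nu\sup|g_\nu|$ and write $r=(r_0,\dots,r_{N-1})$. Define $Pr$ and $W^{out}r$ by substituting $Br_\nu$ for the $\nu$-th term in $F$ and in $F_0$. Let $E(z)$ have the coordinates $1$ and $g_\nu(\ell_\nu(z))/B$. Then $PE=F$ and $W^{out}E=F_0$.

Take $S>0$ with $|\ell_\nu(Pr)|\le S$ for all $\nu$ and $|r|\le1$. Take a smooth even function $0\le\psi\le1$ which equals $1$ on $[-S,S]$ and is supported in $(-3S/2,3S/2)$. Put
\begin{gather*}
h(u):=\psi(u)+B^{-1}\sum_{\nu=1}^{N-1}(\psi g_\nu)(|u|-3S\nu),\\
(Ar)_0:=0,\qquad (Ar)_\nu:=3S\nu r_0+\ell_\nu(Pr).
\end{gather*}
If $r_0=1$ and $|r|\le1$, then $\cR(r)=E(Pr)$. All values of $E$ and of $\cR$ satisfy these two conditions, and the lemma follows.
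\end{proof}

\begin{remark}\label{tanh}
Let $h_1(u):=\tanh u+\eta h(u/\rho)$, where first $\rho$ and then $\eta$ are small. Since $h_1(\rho u)+h_1(-\rho u)=2\eta h(u)$, each neuron can be replaced by two neurons with activation $h_1$. So, at the price of doubling $N$, the activation in Theorems \ref{main} and \ref{hyp} can be increasing and as close to $\tanh$ as we wish, in the Lipschitz norm and the $C^d$ norm respectively.
\end{remark}

The only property of the system that we need is the following one.
\begin{itemize}
\item[$(S_\gamma)$] There are integers $a,M\ge1$ and, for every large $n$, a set $U_n$ of at most $2^{\gamma n}$ vectors, such that every window of length $\lceil n/a\rceil$ lies within $2^{-n}$ of a sum of $M$ elements of $U_n$.
\end{itemize}
Note that $a$ can be increased without changing $M$, by truncating the vectors.

\begin{prop}\label{sumset}
Under the assumptions of Theorem \ref{main}, $(S_\gamma)$ holds for every $\gamma>D/s$.
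\end{prop}

\begin{proof}
Choose $D'>D$ and $1<s'<s$ with $D'/s'<\gamma$. Put
\[
\rho:=2^{-n/s'},\quad T:=\lceil n/a\rceil,\quad\beta:=\min\{1,s-1\},\quad I:=\lceil s/\beta\rceil.
\]
We write $O^*(u)$ for a quantity bounded by $e^{CT}u$, where $C$ depends only on the system and on $s$. By the chain rule, $C^s$ norms of iterates grow at most exponentially. So for $t\le(I+1)T$, the maps $\Phi^t$ and $\varphi\circ\Phi^t$ are defined on balls of radius $e^{-CT}$ centered in $X$, and their $C^s$ norms there are $O^*(1)$. We fix $a$ so large that, for large $n$, each of the finitely many factors $e^{CT}$ in this proof is less than $\rho^{-\min\{1,s-s'\}/3}$. Then all points below stay in these balls, and $O^*(\rho^s)\le2^{-n-1}$.

Let $\chi_l$ be the supremum over $x\in X$ of the $l$-th singular value of $\Phi'(x)$. These operators are compact and form a compact set in the operator norm, so $\chi_l\to0$. Fix $d_0$ with $(\chi_1\cdots\chi_{d_0})^{1/d_0}\le2^{-a}$. The product of the first $d_0$ singular values is submultiplicative. Hence the $d_0$-th singular value of $(\Phi^T)'(x)$ is at most $2^{-aT}\le\rho$.

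Fix a $\rho$-net in $X$ with at most $\rho^{-D'}$ points. Given $x\in X$, choose $x^0\in X$ with $\Phi^{IT}x^0=x$, and a net point $\xi$ within $\rho$ of $x^0$. Put $\xi_i:=\Phi^{iT}\xi$ and $w_i:=\Phi^{iT}x^0-\xi_i$. We claim that, for $0\le i\le I$,
\begin{equation}\label{stages}
w_i=Q_i(z_1,\dots,z_i)+e_i,\qquad e_i=O^*(\rho^{\min\{s,1+i\beta\}}).
\end{equation}
Here the $z_l$ are suitable points of the Euclidean unit ball of $\R^{d_0}$. The polynomial $Q_i$ depends only on $\xi$, has degree at most $p^i$, and is $O^*(\rho)$ on the product of the unit balls.

For $i=0$ take $Q_0=0$. For the induction step, let $G(w):=\Phi^T(\xi_i+w)-\xi_{i+1}$, and let $\hat G$ be its Taylor polynomial of degree $p$ at $0$. Since $G'$ is $\beta$-H\"older,
\[
w_{i+1}=G(Q_i+e_i)=\hat G(Q_i)+G'(0)e_i+O^*(\rho^s+\rho^\beta|e_i|).
\]
By the bound on the singular values, $G'(0)e_i$ lies within $\rho|e_i|$ of a subspace of dimension at most $d_0$ which depends only on $\xi$ and $i$. Its orthogonal projection to this subspace is $O^*(\rho)$. So the projection equals $\Gamma z_{i+1}$, where $z_{i+1}$ is in the unit ball and $\Gamma$ is a linear map of norm $O^*(\rho)$ depending only on $\xi$ and $i$. Taking $Q_{i+1}:=\hat G(Q_i)+\Gamma z_{i+1}$ proves \eqref{stages}.

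Now substitute $Q_I$ into the Taylor polynomials of $\varphi\circ\Phi^t$ at $\xi_I$, for $0\le t<T$. We find that $(y_x(t))_{0\le t<T}$ lies within $2^{-n-1}$ of $P_\xi(z)$ for some $z\in[-1,1]^{Id_0}$. Here $P_\xi$ is an $\R^T$-valued polynomial of degree at most $p^{I+1}$. It is $O^*(1)$ on the product of the unit balls, so its coefficients are at most $2^n$ for large $n$.

Truncating the coordinates of $z$ after $3n$ binary digits changes $P_\xi(z)$ by less than $2^{-n-1}$. Write each truncated coordinate as a sum of $m$ signed blocks of at most $3n/m+2$ digits, and expand $P_\xi$. The number of summands is bounded independently of $n$. Each summand is a coefficient of some $P_\xi$ times a product of at most $p^{I+1}$ blocks. So the number of possible summands is at most a constant times $2^{(D'/s'+3p^{I+1}/m)n}$. For $m$ large and then $n$ large, this is less than $2^{\gamma n}$.
\end{proof}

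From now on we assume only that we have a uniformly bounded, shift invariant family of series satisfying $(S_\gamma)$. We fix $0<\alpha\le1$ with $\alpha\gamma<1$. For Theorem \ref{main} we take $\gamma<1$ and $\alpha=1$. Choose an integer $R$, and increase $a$ to a multiple of $R$, so that
\begin{equation}\label{choice}
\alpha(\gamma+1/a)(1+1/R)\le1,\qquad 6M+9\le2^{\gamma a}.
\end{equation}

We now define the dictionaries. Let $T_j:=2^j$ for $j\ge j_0$, where $j_0$ is large and will be chosen last. The $k$-th \emph{epoch} of level $j$ is the time interval $[kT_j,(k+1)T_j)$. Its \emph{key}, for a series $y$, is
\[
\sigma_{j,k}:=\big(\lfloor2^{2aT_j}y(kT_j+l)\rfloor\big)_{0\le l<T_j}.
\]
The key $\sigma_{j+1,k}$ determines $\sigma_{j,2k}$ and $\sigma_{j,2k+1}$. By $(S_\gamma)$ with $n=2aT_j$, the number $N_{j,0}$ of possible keys of level $j$ is at most $2^{\gamma Mn}3^{T_j}\le2^{bT_j}$, where $b:=2a\gamma M+2$. The next lemma supplies the values attached to the keys.

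\begin{lem}\label{expansion}
There is $M'$, independent of $j_0$, and there are maps $u_{j,\mu}$ $(1\le\mu\le M')$ from the keys of level $j$ to $\R^{T_j}$, such that every series satisfies
\begin{equation}\label{series}
y(t)=\sum_{j\ge j_0}\sum_{\mu=1}^{M'}u_{j,\mu}(\sigma_{j,\lfloor t/T_j\rfloor})[t\bmod T_j].
\end{equation}
If $N_{j,\mu}$ is the number of values of $u_{j,\mu}$, then, with $C$ independent of $j$,
\begin{equation}\label{small}
|u_{j,\mu}|\le C(2^{-T_j}/N_{j,\mu})^\alpha .
\end{equation}
\end{lem}

\begin{proof}
For each key of level $j$ choose a window with this key. For $0\le l\le R$ and $n=aT_j(1+l/R)$, approximate this window within $2^{-n}$ by a sum of $M$ truncated elements of $U_n$. Using these sums epoch by epoch, we obtain a series $y_{j,l}$ with $|y_{j,l}-y|\le2^{1-n}$.

Order the pairs $(j,l)$ lexicographically. Let $\Delta$ be the difference between $y_{j,l}$ and its predecessor on one epoch of level $j$. The predecessor belongs to an exponent $n'$ with $n'\le n\le(1+1/R)n'$. Put $\delta:=2^{-n'}$, so that $|\Delta|\le4\delta$. The vector $\Delta$ is a sum of at most $3M$ vectors, each of which is a function of the key of level $j$ and takes at most $2^{\gamma n}$ values. (For $l=0$ the predecessor contributes $M$ vectors on each half of the epoch.)

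These vectors need not be small, so we reduce all their entries modulo $\delta$ into $[0,\delta)$. Then $\Delta$ is the sum of the reduced vectors and of a vector $\delta e$, where $e\in\Z^{T_j}$ and $|e|\le3M+4$. This last vector is also a function of the key. By \eqref{choice} it takes at most $(6M+9)^{T_j}\le2^{\gamma n}$ values. All summands are now at most $(3M+4)\delta$, and \eqref{choice} gives $\delta\le(2^{-T_j-\gamma n})^\alpha$. So they satisfy \eqref{small}.

Summing the differences gives \eqref{series}. The first approximation $y_{j_0,0}$ is one more summand of level $j_0$, and it satisfies \eqref{small} after we enlarge $C$.
\end{proof}

Number the values of $u_{j,\mu}$ by the fractions $i/N_{j,\mu}$, $0\le i<N_{j,\mu}$, and let $x_{j,\mu}(\sigma)$ be the number given to $u_{j,\mu}(\sigma)$. Let $x_{j,0}(\sigma)$ number the keys themselves in the same way. Note that $N_{j,\mu}\le N_{j,0}\le2^{bT_j}$.

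Next we describe how these numbers are stored. Let $0<\kappa\le1$ and $\kappa':=\kappa/3$. Let $q$ be the least power of $2$ with
\begin{equation}\label{q}
\kappa'(q/2-1)\ge2b+2.
\end{equation}
Then $q\ge4$, and $\kappa q$ is bounded independently of $\kappa$. Each level has $q$ \emph{slots} $\nu=0,\dots,q-1$. At time $t$, slot $\nu$ of level $j$ holds the epoch $k$ determined by
\[
k\equiv\nu\pmod q,\qquad\lfloor t/T_j\rfloor\le k<\lfloor t/T_j\rfloor+q.
\]
The time $\tau:=kT_j-t$ left before this epoch begins depends only on $\nu$ and $t\bmod qT_j$. For $0\le\mu\le M'$ we put
\[
v_{j,\nu,\mu}(t):=2^{-T_j}\exp\big(-\kappa'\max\{\tau-qT_j/2,\,0\}\big)\,x_{j,\mu}(\sigma_{j,k}).
\]
Thus an entry is created with a tiny amplitude, grows at the rate $\kappa'$, and is at rest once $\tau\le qT_j/2$. It always lies in $[0,2^{-T_j}]$. For fixed $t\bmod qT_j$, its distinct values are at least $2^{-b'T_j}$ apart, where $b'\ge1$ is independent of $\kappa$.

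Fix $J$ with $2^{J-1}\ge b'+1$. For $i\in\Z/J\Z$ let $\mathcal J_i:=\{j\ge j_0:j\equiv i\}$. Write $t=\sum_l\varepsilon_l(t)2^l$ in binary, and let $0<\theta<1/3$ be small. The variables of our additive system are
\[
V_{i,\nu,\mu}(t):=\sum_{j\in\mathcal J_i}v_{j,\nu,\mu}(t),\qquad
c_i(t):=\sum_{j\in\mathcal J_i}2^{-T_j/2}\sum_{0\le l<\log_2(qT_j)}\varepsilon_l(t)\theta^l .
\]
The $c_i$ serve as clocks. The following lemma says that one function of one variable can act on all levels separately.

\begin{lem}\label{multiplex}
Fix $i,\nu,\mu$ and write $v_j=v_{j,\nu,\mu}$. For $j\in\mathcal J_i$, let $f_j$ be a function of the pair $(t\bmod qT_j,v_j(t))$. Assume that $|f_j|\le B2^{-\alpha T_j}$ and that $f_j$ is $\alpha$-H\"older with constant $\Lambda$ in its second argument. Then there is a bounded function $g:\R\to\R$ such that
\[
\sum_{j\in\mathcal J_i}f_j=g\big(c_i(t)+V_{i,\nu,\mu}(t)\big)
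\]
for all series and all $t\ge0$. It is $\alpha$-H\"older with constant $\Lambda+o(1)(\Lambda+B)$, where $o(1)$ is independent of the $f_j$ and tends to $0$ as $j_0\to\infty$.
\end{lem}

\begin{proof}
Compare two series at times $t$ and $t'$. Let $z,z'$ be the two arguments of $g$, and let $\Sigma,\Sigma'$ be the two sums. Let $j\in\mathcal J_i$ be the first level at which the pairs differ. If there is none, then $\Sigma=\Sigma'$. The later levels contribute $O(2^{-(b'+1)T_j})$ to $z-z'$ and $O(B2^{-\alpha(b'+1)T_j})$ to $\Sigma-\Sigma'$.

Suppose that $t\not\equiv t'\pmod{qT_j}$. The clock terms of level $j$ differ by at least $\frac122^{-T_j/2}\theta^{\log_2(qT_j)}$. So $|z-z'|\ge2^{-3T_j/4}$ for large $j_0$, whereas $|\Sigma-\Sigma'|=O(B2^{-\alpha T_j})$.

Otherwise $\delta:=|v_j-v_j'|\ge2^{-b'T_j}$. Then $|z-z'|\ge(1-o(1))\delta$ and $|\Sigma-\Sigma'|\le(\Lambda+o(1)B)\delta^\alpha$.

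Thus $g$ is well defined on the set of possible arguments, with a H\"older constant $\Lambda'$ of the stated form. We extend it by the formula $u\mapsto\inf_z\{g(z)+\Lambda'|u-z|^\alpha\}$ and truncate.
\end{proof}

We can now verify that the variables evolve by an additive system. We start with the clocks. If $l$ is the lowest binary digit in which $t$ and $t'$ differ, then
\[
|c_i(t)-c_i(t')|=(1+O(\theta))\,\theta^l\sum_{j\in\mathcal J_i,\ qT_j>2^l}2^{-T_j/2}.
\]
The pair $t+1$, $t'+1$ has the same $l$. So $c_i(t+1)$ is a function of $c_i(t)$ with Lipschitz constant $1+O(\theta)$, and we extend this function to $\R$ as above. We fix $\theta$ so that the constant is at most $e^{2\kappa'}$.

Now consider $v_{j,\nu,\mu}(t+1)$. If the slot keeps its epoch, this is $v_{j,\nu,\mu}(t)$ times a factor in $[1,e^{\kappa'}]$. Otherwise the old entry is multiplied by $0$ and a new entry is added. The factor depends only on $t\bmod qT_j$. So Lemma \ref{multiplex} applies to the multiplied entries, with exponent $1$, $B=1$ and $\Lambda=e^{\kappa'}$.

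A new entry belongs to an epoch $k\equiv\nu$ with $kT_j-(t+1)=(q-1)T_j$. By \eqref{q} it is at most $2^{-(2b+3)T_j}$. It is determined by the key of the epoch $\lfloor k/2\rfloor$ of level $j+1$, since $k$ and $\nu$ have the same parity. At time $t$ the latter epoch has
\[
0\le\tau\le(q-1)T_j+1\le qT_{j+1}/2 .
\]
So it is already stored and at rest, in one of the two slots $\nu':=\lfloor\nu/2\rfloor$ and $\nu'':=\nu'+q/2$. The residue $t\bmod qT_{j+1}$ tells whether a new entry is due and which of the two slots is to be read. Distinct values of the entry with $\mu=0$ in that slot are at least $2^{-(2b+2)T_j}$ apart. So Lemma \ref{multiplex} applies to the new entries, regarded as functions on the levels $j+1$, with exponent $1$, $B=1$ and $\Lambda=2^{-T_{j_0}}$. (On level $j_0$ we use the zero function.) Altogether,
\begin{multline*}
V_{i,\nu,\mu}(t+1)=g_1\big(c_i(t)+V_{i,\nu,\mu}(t)\big)\\
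+g_2\big(c_{i+1}(t)+V_{i+1,\nu',0}(t)\big)+g_3\big(c_{i+1}(t)+V_{i+1,\nu'',0}(t)\big),
\end{multline*}
where $g_1,g_2,g_3$ depend on $(i,\nu,\mu)$. We fix $j_0$ so large that their three Lipschitz constants add up to at most $e^{2\kappa'}$. This defines $F$. Since the clocks do not depend on the other variables, induction shows that $F^t$ has the global Lipschitz constant
\[
(1+t)e^{2\kappa't}\le Ce^{\kappa t}.
\]

It remains to define the output. For $\mu\ge1$, let $f_j$ be the $(j,\mu)$ summand of \eqref{series} if slot $\nu$ holds the current epoch, and let $f_j=0$ otherwise. In the first case the entry is at rest, so it determines this summand and its distinct values are at least $2^{-T_j}/N_{j,\mu}$ apart. By \eqref{small}, Lemma \ref{multiplex} applies with exponent $\alpha$ and finite $B$ and $\Lambda$. Summing over $i,\nu,\mu$, we obtain an output $F_0$ with $\alpha$-H\"older terms whose value at time $t$ is $y(t)$.

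There are at most $J+4Jq(M'+1)$ terms, and $J$ and $M'$ are independent of $\kappa$. So Lemma \ref{convert} gives a network with at most $C_0/\kappa$ neurons. Let $Z$ be the closure of the set of all $E(V(t),c(t))$. The family $\{y_x\}$ is shift invariant and closed under pointwise limits, so the network generates the system. For $\alpha=1$ the activation is Lipschitz, and the last identity of Lemma \ref{convert} gives \eqref{growth} for all $r,r'$. Finally we take $\kappa=C_0/N$ and add idle neurons. This proves Theorem \ref{main}. \qed

\begin{remark}
The choice of the $U_n$, and everything after it, refers only to the set of windows. For a recurrent series in the sense of \cite{NY}, there are past times $t_i\to-\infty$ at which the delay vector converges to the present one, and then $y(t)=\lim y(t_i+t)$ for $t\ge0$. So the network and its initial state are determined by the past, as in \cite{NY}. We make no claim about the cost of computing them.
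\end{remark}

The same construction characterizes the series which have a finite network with H\"older stability.

\begin{prop}\label{char}
For a bounded sequence $y:\Z_{\ge0}\to\R$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is $C$ such that its windows satisfy $\mathcal N(1/K,T)\le(Ke^T)^C$ for all $K\ge2$ and $T\ge1$.
\item[(b)] It is an output of a finite network with H\"older activation such that, for some $C,\kappa,\alpha'>0$ and all $r,r'\in[-1,1]^N$ and $t\ge0$,
\[
|W^{out}\cR^t(r)-W^{out}\cR^t(r')|\le Ce^{\kappa t}|r-r'|^{\alpha'}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Condition (a) gives $(S_\gamma)$ for the shifts of $y$, with $a=M=1$ and some $\gamma$. The construction above and Lemma \ref{convert} then give (b) with $\alpha'=\alpha^2$. Conversely, $r(t)\in[-1,1]^N$ for $t\ge1$. Covering this cube by cubes of side $(CKe^{\kappa T})^{-1/\alpha'}$ gives (a).
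\end{proof}

The series of \cite{NY} satisfy (a), because for them $\mathcal N(1/K,T)\le(CKe^{\lambda T})^L$.

\section{Proof of Theorem \ref{hyp}}

The functions in Section 2 have different slopes on different levels, so they are not $C^1$. In the hyperbolic case we store only a symbol sequence, which evolves by a locally affine map, and compute $y(t)$ from it afresh at every step. We use the following case of Whitney's extension theorem \cite{Wh}. If a function $g$ on a bounded subset of $\R$ satisfies
\begin{equation}\label{flat}
|g(v)-g(v')|\le C|v-v'|^{d+1},
\end{equation}
then it extends to a $C^d$ function with compact support.

First we recall that $X$ is exponentially expansive. Fix a large $T_0$, and let $w_i$ be the difference of two orbits at time $iT_0$. We estimate the stable part of $w_i$ from $w_{i-1}$ and the unstable part from $w_{i+1}$. This gives $|w_i|\le\frac12\max\{|w_{i-1}|,|w_{i+1}|\}$ as long as the orbits stay within a small distance $\delta_0$. So orbits which are $\delta_0$-close for $|t|\le n$ are within $Ce^{-cn}$ at time $0$.

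By the definition of $\htop$, there are $n_0$ and an $(n_0,\delta_0/2)$-spanning set of $b$ points such that
\[
\Lambda:=(b+1)^{1/n_0}\le e^{\htop+\epsilon/2}.
\]
Let $x\in X$ and $t\in\Z$. If $n_0$ divides $t$, let $\omega_t\in\{0,\dots,b-1\}$ be the index of a spanning point which follows $\Phi^tx$ for $n_0$ steps. Otherwise let $\omega_t:=0$. The \emph{symbol} $\tilde\omega_t\in\{0,\dots,bn_0-1\}$ encodes the pair $(\omega_t,t\bmod n_0)$. There is an integer $C_1$ such that, for large $k$, the symbols $\tilde\omega_{t+\tau}$ with $|\tau|\le C_1k$ determine $\Phi^tx$ within $2^{-k}$. In this section $y_x(t)$ is defined for all $t\in\Z$.

\begin{lem}\label{formula}
For every $p\in\Z_{\ge1}$ there are a polynomial $P$ and a constant $C_2$ such that, for every large $k$,
\[
|y_x(t)-P(c_{k,1},c_{k,2},\dots)|\le2^{-pk}\qquad(x\in X,\ t\in\Z).
\]
Here each $c_{k,\nu}$ is bounded by $2^k$. It is a fixed function of the symbols $\tilde\omega_{t+\tau}$, where $\tau$ runs over a fixed set of $2C_1k+1$ consecutive integers in $[-C_2k,C_2k]$.
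\end{lem}

\begin{proof}
Put $\rho:=2^{-k}$, $T:=\lceil k/a\rceil$ and $x_i:=\Phi^{t+iT}x$. We use $O^*$ as in Proposition \ref{sumset}, with constants that may depend on $p$. For each string of $2C_1k+1$ symbols which occurs, choose a point of $X$ that it describes. The string centered at $t+iT$ then gives $\xi_i\in X$ with $|\xi_i-x_i|\le\rho$.

Let $G_i$ be the Taylor polynomial of degree $p$ of $\Phi^T$ at $\xi_i$, and let $A_i:=(\Phi^T)'(\xi_i)$. Let $\Pi^s,\Pi^u$ be the projections of the splitting, and put
\[
S_i:=\Pi^s(\xi_i),\qquad U_i:=(A_i|_{E^u})^{-1}\Pi^u(\Phi^T\xi_i).
\]
Then $S_i+U_iA_i$ is the identity. Starting from $z_i=\xi_i$, we repeat the simultaneous substitution
\[
z_i\longmapsto z_i-S_i\big(z_i-G_{i-1}(z_{i-1})\big)+U_i\big(z_{i+1}-G_i(z_i)\big).
\]
Write $z_i=x_i+e_i$ and suppose that $\bar e:=\sup_i|e_i|\le\rho$. We have
\[
G_i(z_i)=x_{i+1}+A_ie_i+O^*(\rho\bar e+\rho^{p+1}),
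\]
so the new error is
\[
S_iA_{i-1}e_{i-1}+U_ie_{i+1}+O^*(\rho\bar e+\rho^{p+1}).
\]
Here $\|U_i\|\le Ce^{-cT}$. Since $|\xi_i-\Phi^T\xi_{i-1}|=O^*(\rho)$ and the splitting is H\"older with some exponent $\vartheta>0$, we also have $\|S_iA_{i-1}\|\le Ce^{-cT}+O^*(\rho^\vartheta)$. So for $a$ large and then $k$ large, the new error is at most $e^{-cT/2}\bar e+\rho^{p+1/2}\le\rho$.

After a number $I$ of substitutions which is independent of $k$, the error is at most $3\rho^{p+1/2}$. Then $z_0$ is a fixed polynomial in the entries of $\xi_i,S_i,U_i$ and the coefficients of $G_i$, for $|i|\le I$. Each of these is $O^*(1)$ and is a function of $\xi_i$. We substitute $z_0$ into the Taylor polynomial of degree $p$ of $\varphi$ at $\xi_0$, and the lemma follows.
\end{proof}

Put $\beta:=2bn_0$, and fix an integer $C_3$ with $2^{C_3}\ge\beta^{2C_1+2}$. Define
\[
b_0:=3C_3,\qquad b_{l+1}:=(d+1)b_l+C_3,\qquad p:=2(d+1)b_3,
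\]
and apply Lemma \ref{formula} with this $p$. This order of choices is possible because $C_1$ does not depend on $p$. Fix $m\ge C_2$ with $m\equiv1\pmod{n_0}$, and let $q$ be a large multiple of $m$ with $q\equiv1\pmod{n_0}$.

We store the future symbols in the $q$ variables $v(t),\dots,v(t+q-1)$, where
\[
v(t):=2b\,(t\bmod n_0)+\sum_{l\ge0}\omega_{t+lq}\Lambda^{-l}.
\]
Only one residue class of $l$ modulo $n_0$ contributes to the sum, which is therefore less than $b$. If two sequences $(\tilde\omega_{t+lq})_{l\ge0}$ first differ at $l$, then the values of $v$ differ by at least $\Lambda^{-l}/b$. In particular $\tilde\omega_t$ is a smooth function of $v(t)$. Also
\[
v(t+q)=G(v(t)),
\]
where $G$ is smooth and has slope $\Lambda$ near the closure of the set of values of $v$. For large $q$ the function
\[
f(v(t)):=\sum_{l\ge0}\tilde\omega_{t+lq}\beta^{-lq/m}
\]
satisfies \eqref{flat}.

Reading each of the $q$ variables separately would cost too many neurons. So we copy the symbols into the $2m$ \emph{input variables} $u^\pm(t+i)$, $0\le i<m$, where
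\[
u^-(t):=\sum_{l\ge1}\tilde\omega_{t-lm}\beta^{-l},\qquad
u^+(t):=\sum_{i=0}^{q/m-1}\beta^{-i}f\big(v(t+q-m-im)\big).
\]
They obey the contracting recursions
\begin{align*}
u^-(t+m)&=\beta^{-1}u^-(t)+\beta^{-1}\tilde\omega_t,\\
u^+(t+m)&=\beta^{-1}u^+(t)+f(G(v(t)))-\beta^{-q/m}f(v(t)).
\end{align*}
The digits of $u^+(t)$ in base $\beta$ are the symbols $\tilde\omega_{t+lm}$, $l\ge0$, with their order reversed in each block of length $q/m$. Hence, for large $k$, each symbol $\tilde\omega_{t+\tau}$ with $|\tau|\le C_2k$ is among the first $2k$ digits of an input variable.

Now let $k$ run through the powers of $2$, starting from a large $k_0$. For each $k$ we define four layers of \emph{words}.
\begin{itemize}
\item A word of layer $0$ consists of the first $2k$ digits of one input variable.

\item The words of layer $1$ are the strings of symbols on which the $c_{k,\nu}$ and the $c_{k/2,\nu}$ depend.

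\item Truncate each $c_{k,\nu}$ after $O(k)$ binary digits, in such a way that the resulting value $y_k$ of $P$ is within $2^{1-pk}$ of $y_x(t)$. Cut the truncated numbers into a fixed number of signed blocks of at most $k/\deg P$ digits. Do the same for $k/2$. Expanding $P$, we obtain
\[
y_k-y_{k/2}=w_1+\dots+w_M
\]
with $M$ independent of $k$, where each $w_\mu$ is a function of a tuple of at most $\deg P$ blocks. These tuples are the words of layer $2$.

\item Let $\delta:=2^{4-pk/2}$, and let $\{\cdot\}$ denote the fractional part. The only word of layer $3$ is the tuple $(\lfloor5M\{w_\mu/\delta\}\rfloor)_{\mu\le M}$.
\end{itemize}
We have
\begin{equation}\label{carry}
y_k-y_{k/2}=\sum_{\mu}\delta\{w_\mu/\delta\}+\delta e,\qquad e\in\Z.
\end{equation}
The left-hand side is at most $\delta/4$ in absolute value, and the word of layer $3$ gives $\sum_\mu\{w_\mu/\delta\}$ within $1/5$. So this word determines $e$, and $|e|\le M+1$.

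The number of words in each layer is independent of $k$ and $q$. Every word of layer $l+1$ is a tuple whose entries are functions of single words of layer $l$. The product of the sizes of the ranges of these entries is at most $2^{C_3k}$. We number such tuples in mixed radix. Then the number of a word is a \emph{sum} of functions of single words of the previous layer, with values in $[0,2^{C_3k})$.

For the $\nu$-th word of layer $l\in\{1,2,3\}$ we introduce the variable
\[
V_{l,\nu}:=\sum_k2^{-b_lk}\cdot(\text{the number of this word for }k).
\]
For $l=0$ we use the input variables. Suppose that, for two symbol sequences, $k$ is the first index for which the given word differs. Then the values of the variable differ by at least $2^{-b_lk-1}$. For $l\ge1$ this follows from $b_l>2C_3$, and for $l=0$ from the fact that the digits are less than $\beta/2$. Consequently, every sum
\[
\sum_kf_k(\text{the word for }k)\qquad\text{with}\quad|f_k|\le C2^{-(d+1)b_lk}
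\]
is a function of that variable and satisfies \eqref{flat}.

By the definition of $b_{l+1}$, each $V_{l+1,\nu}$ is therefore a sum of $C^d$ functions of single variables of layer $l$. Furthermore,
\[
y_x(t)=y_{k_0}+\sum_{k>k_0}(y_k-y_{k/2}).
\]
By \eqref{carry} and the choice of $p$, this is a sum of $C^d$ functions of single variables of layers $2$ and $3$. The summands of $y_{k_0}$ affect only the constant $C$.

We let each layer take one time step, and we delay the contribution of layer $2$ by one step, using one more variable. We cut off all functions, including the linear ones, outside a neighborhood of the range of their arguments. The result is an additive system with $C^d$ terms whose output at time $t$ is $y_x(t-3)$. We start it at time $3$. It has $q+O(1)$ terms, with $O(1)$ independent of $q$. So for every large $N$ we can choose $q=N-O(1)$ and obtain from Lemma \ref{convert} a network with $N$ neurons which generates the system. As before, $Z$ is the closure of the set of states that occur.

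On the closure of the set of states of the additive system, $F'$ is block triangular. The diagonal block of the $v$'s is a cyclic shift of length $q$ with one factor $\Lambda$. Those of the $u^\pm$ are cyclic shifts with one factor $\beta^{-1}$, and the remaining one is nilpotent. So for $\kappa>q^{-1}\log\Lambda$ there is $t_0$ with
\[
\sup_Z\|(\cR^{t_0})'\|<e^{\kappa t_0}.
\]
The same bound holds in a neighborhood of $Z$. This gives \eqref{growth} as long as $e^{\kappa t}|r-r'|$ is below a fixed positive number. For larger values \eqref{growth} is trivial, since $h$ is bounded. Thus $\kappa(Z)\le q^{-1}\log\Lambda\le(\htop+\epsilon)/N$ for large $N$. \qed

\section{Proof of Theorem \ref{sharp}}

For (i), let $\kappa>\kappa(Z)$ and cover $Z$ by cubes of side $c\epsilon e^{-\kappa T}$ with $c$ small. By \eqref{growth}, $\mathcal N(\epsilon,T)\le(Ce^{\kappa T}/\epsilon)^N$, so $H\le N\kappa$.

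For (ii) and (iii), let $0<\theta<1/2$, and let $\mathcal C$ be the Cantor set of all sums $(1-\theta)\sum_{l\ge0}\varepsilon_l\theta^l$ with $\varepsilon_l\in\{0,1\}$. The linear horseshoe on $\mathcal C^2$ is the locally affine map
\[
(\xi,\eta)\longmapsto\big((\xi-(1-\theta)\varepsilon_0)/\theta,\ \theta\eta+(1-\theta)\varepsilon_0\big),
\]
where $\varepsilon_0$ is the first digit of $\xi$. Let $\Phi$ be the product of $L/2$ copies of it. Then $X=\mathcal C^L$ is hyperbolic. Its dimension $D=L\log2/\log(1/\theta)$ can be any positive number.

Given $T$, let $U\subset X$ be the set where every $\xi$-coordinate begins with $T$ zeros followed by a one. It is a product of affine copies of $\mathcal C$. For $0\le t<T$ the maps $\Phi^t$ are affine on $U$, and their images are disjoint. If a network generates the system, then every $y_x$ is the output of a state in $[-1,1]^N$, because $\Phi(X)=X$.

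We prove (ii). Let $\mathcal B_K$ be the set of $\varphi\in C^s(\R^L)$ for which the system is generated by a network with $K$ neurons such that the entries of $A$ and $W^{out}$ and the Lipschitz constant of $h$ are bounded by $K$. By Baire's theorem it suffices to show that each $\mathcal B_K$ is nowhere dense.

Fix $s<s'<D$ and $T$ with $T(s'-s)>Ks'$. Let $\rho$ be small and put $\delta:=\rho^{s'}$. The admissible activations, restricted to $[-K^2,K^2]$, have a $\delta$-net with at most $e^{C/\delta}$ elements. Changing the activation, the weights and the initial state by $\delta$ changes the first $T$ outputs by $O(\delta)$. So there are at most $e^{C/\delta}$ lists, each of at most $C\delta^{-K}$ vectors in $\R^T$, with the following property: for $\varphi$ in the closure of $\mathcal B_K$, all windows of length $T$ lie within $C\delta$ of a single list.

Choose at least $c\rho^{-D}$ points $x_i\in U$ such that the points $\Phi^tx_i$ $(0\le t<T)$ are $3\rho$-separated. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. Given $\varphi_0$ and $\eta>0$, put
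\[
\varphi(x):=\varphi_0(x)+\eta\rho^s\sum_{i,t}\zeta_{i,t}\,\psi\big((x-\Phi^tx_i)/\rho\big),
\]
where the $\zeta_{i,t}$ are independent and uniform on $[0,1]$. Then $\|\varphi-\varphi_0\|_{C^s}\le C\eta$. The windows starting at the $x_i$ are independent and uniform on cubes of side $\eta\rho^s$. Each of them lies within $C\delta$ of a given list with probability at most
\[
C\delta^{-K}(C\rho^{s'-s}/\eta)^T,
\]
which is less than $e^{-1}$ for small $\rho$. So $\varphi$ lies in the closure of $\mathcal B_K$ with probability at most $\exp(C\rho^{-s'}-c\rho^{-D})<1$. This proves (ii).

We prove (iii), with $L=2$. Given $K$, put $T:=4(K+2)$. For an integer $J$ put
\[
n:=(J+1)^2,\qquad d:=\lceil8JK/D\rceil,\qquad Q:=K^2+K+KT(d+1)+n(K+2).
\]
Since $d$ grows only linearly in $J$, we can fix $J$ so that $Q<Tn/2$. Let $\mathcal B_{K,K'}$ be the set of $\varphi\in C^\infty(\R^2)$ for which the system is generated by a network with $K$ neurons, weights bounded by $K$, and $\|h\|_{C^d[-K^2,K^2]}\le K'$. Again it suffices to show that these sets are nowhere dense.

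Fix $\varphi_0$. Let $P=(P_0,\dots,P_{T-1})$ be a tuple of polynomials of degree at most $J$ in each of the two variables. We regard it as a point of $\R^{Tn}$, with $|P|\le1$. Using cutoffs near the sets $\Phi^tU$, we obtain $\varphi_P\in C^\infty$, affine in $P$ and equal to $\varphi_0$ for $P=0$, such that
\[
\varphi_P(\Phi^tx)=\varphi_0(\Phi^tx)+P_t(x)\qquad(x\in U,\ 0\le t<T).
\]
Call $P$ \emph{bad} if $\varphi_P$ lies in the closure of $\mathcal B_{K,K'}$. We show that the bad $P$ form a null set.

Let $P$ be bad and let $\delta$ be small. Choose $\varphi\in\mathcal B_{K,K'}$ within $\delta^d$ of $\varphi_P$ on $X$, together with its network. Divide $[-1,1]^K$ into $O(\delta^{-K})$ closed cubes of side at most $\delta$. Give $U$ the product of the natural measures of its two Cantor factors. For one of the cubes, the closed set of those $x\in U$ whose window of length $T$ is produced by a state in this cube has measure at least $c\delta^K$.

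Each factor measure gives mass at most $Cl^{D/2}$ to an interval of length $l$. So, by Fubini's theorem, this set contains $n$ points $x_i$, lying $J+1$ on each of $J+1$ vertical lines, such that the lines, and the points on each line, are at least $c\delta^{2K/D}$ apart. We apply Lagrange interpolation in each variable. It shows that the coefficients of a polynomial of our class are bounded by
\[
C\delta^{-4JK/D}\le C\delta^{-d/2}
\]
times its largest absolute value at the $x_i$.

We attach to $P$ the following $Q$ bounded numbers:
\begin{itemize}
\item the entries of $A$ and $W^{out}$;
\item the $KT$ arguments of $h$ along the orbit of the center of the cube, and the derivatives of $h$ of orders $0,\dots,d-1$ at these arguments;
\item the points $x_i$ and their initial states in the cube.
\end{itemize}
Orbits starting in the cube stay within $O(\delta)$ of the orbit of the center for $T$ steps. By Taylor's theorem, the windows at the $x_i$ are therefore fixed polynomial functions of these $Q$ numbers, up to $O(\delta^d)$.

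Suppose that the numbers attached to two bad tuples $P$ and $\tilde P$ agree within $\delta^d$. Then $(P-\tilde P)(x_i)=O(\delta^d)$ for all $i$, so $|P-\tilde P|=O(\delta^{d/2})$. Hence the bad set is covered by $O(\delta^{-dQ})$ sets of diameter $O(\delta^{d/2})$ in $\R^{Tn}$. Its measure is $O(\delta^{d(Tn/2-Q)})$, which tends to $0$ with $\delta$. So there are arbitrarily small $P$ which are not bad, and (iii) follows. \qed

\begin{remark}
The horseshoe has a point $x$ with a dense forward orbit. By compactness, a network with continuous activation which outputs this one series $y_x$ outputs all the others. So in (ii) and (iii) there is already a single time series which no such network produces.
\end{remark}

\end{document}
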